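# How Far Is the NPMLE from the Kaplan–Meier Estimator When a Marker Is Observed at the Censoring Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

A subject passes through a fixed number $k$ of ordered events, the last being death. Death is independently right censored, and at censoring one records how many events have occurred. The Kaplan–Meier estimator discards this marker. We ask how the marker moves the nonparametric maximum likelihood estimator (NPMLE) of the survival function.

For continuous death and censoring distributions, we show that the NPMLE never exceeds the Kaplan–Meier estimator, at any sample size. If the law of death is bounded by a multiple of the law of each earlier event, the difference is $o_P(n^{-1/2})$ away from the right tail. Under smoothness and positivity conditions, which include linear separation of the marginals at the origin, $n^{2/3}$ times the difference converges there almost surely to a deterministic function. For $k=2$ this function is explicit and involves the variance of Chernoff's distribution. Under the same conditions, the NPMLE of the earlier marginals converges at rate $n^{1/3}$ at interior points. For $k=2$ this proves, under our conditions, the two rates conjectured by Gomes, Groeneboom and Wellner (2019).

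*Some key words:* Chernoff distribution, Current status data, Isotonic regression, Right-censored data, Second-order asymptotics, Survival-sacrifice model.

## 1 Introduction.

We compare two estimators of a survival function, one of which uses a marker. We describe the data and the question first, then the earlier work, and then our results.

### 1.1 Right-censored data with a marker at the censoring time.

Fix $k\ge2$. Let $0\le T_1\le\dots\le T_k$ be event times, with $T_k$ the time of death, and put $N(t)=\sum_jI(T_j\le t)$. The censoring time $C$ is independent of $N$. We observe $n$ independent copies of
$$(\tilde T=T_k\wedge C,\ \Delta=I(T_k\le C),\ N(\tilde T)).$$
For example, $N(C)$ may be the stage of a tumor found when an animal is sacrificed.

Van der Laan and Jewell (2001, theorem 3.1) proved that the tangent space of this model is saturated at a large class of continuous distributions. There the Kaplan–Meier estimator $S_{KM}$ of $S(t)=P(T_k>t)$ is efficient, as is every other regular asymptotically linear estimator. Their theorem does not say whether the NPMLE $\hat S$ is such an estimator, or what it does with the marker. Our question is: *in which direction, and how far, does the marker move $\hat S$ away from $S_{KM}$?*

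### 1.2 The survival-sacrifice model.

The case $k=2$ goes back to Kodell, Shaw and Johnson (1982), Dinse and Lagakos (1982) and Turnbull and Mitchell (1984). Dinse and Lagakos raised the possibility that the NPMLE improves on $S_{KM}$. Van der Laan, Jewell and Peterson (1997) proved efficiency of $S_{KM}$ under a weak condition.

The closest work is Gomes, Groeneboom and Wellner (2019). For $k=2$ they characterize the NPMLE, prove its consistency and study it by simulation. They conjecture that, under natural conditions, it converges at rate $n^{1/2}$ for the law of $T_2$ and at rate $n^{1/3}$ for the law of $T_1$. For a different coupled isotonic problem, current status data with competing risks, local rates were obtained by Groeneboom, Maathuis and Wellner (2008).

### 1.3 Organization and overview of results.

Throughout, $T_k$ and $C$ have continuous distributions. In section 2 we show that $\hat S$ is a product-limit estimator with reduced risk sets, so that $\hat S\le S_{KM}$. We then prove first-order equivalence away from the right tail, under a domination condition and without smoothness.

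In section 3 we assume the smoothness and positivity condition (9). We find the limit of $n^{2/3}(S_{KM}-\hat S)$ and prove the cube-root rate for the other marginals. It follows that the normal approximation to $\hat S(t)$ has an error of exact order $n^{-1/6}$.

Several tools are borrowed:

- the gradient conditions for mixture likelihoods (Lindsay, 1983);
- a bounded transform of the likelihood ratio (van de Geer, 2000);
- the dyadic argument of Kim and Pollard (1990);
- superadditivity followed by differentiation of a concave limit, as in statistical mechanics (Griffiths, 1964).

The order $n^{-2/3}$ is familiar as that of the gap between a cumulative process and its concave majorant (Durot and Tocquet, 2003).

## 2 The NPMLE as a product-limit estimator.

### 2.1 Notation and results.

Let $F_j=1-S_j$ and $G=1-\bar G$ be the distribution functions of $T_j$ and $C$. Put $S_0=0$, $S=S_k$, and $\pi_j=S_{j+1}-S_j$ for $0\le j<k$. The index $l$ always runs over $1,\dots,k-1$.

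The *level* of an observation is $N(\tilde T)$, so deaths have level $k$. The observed times are almost surely distinct. Let $\mathbb P_j(J)$ be the fraction of observations with level $j$ and time in $J$, and let $P_j=E\mathbb P_j$. Thus $dP_j=\pi_j\,dG$ for $j<k$, and $dP_k=\bar G\,dF_k$. Let $Y(t)$ be the fraction of observations with $\tilde T_i\ge t$.

We write $K,c$ for positive constants that do not depend on $n$ and may change from line to line. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. The norm $\|\eta\|_J$ is the supremum norm plus the total variation of $\eta$ on $J$.

A *path* is a vector $\gamma=(t_1,\dots,t_k)$ with $0\le t_1\le\dots\le t_k\le\infty$, and $\gamma(t)=\sum_jI(t_j\le t)$. It *explains* a censored observation of level $j$ at time $t$ if $\gamma(t)=j$, and a death at $t$ if $t_k=t$. A set of observations can be explained by one path exactly when its levels are nondecreasing in time and it contains at most one death. We call such a set a *chain*.

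For a distribution on paths, let $p_i$ be the mass of the paths explaining observation $i$. An NPMLE is any finitely supported distribution $\hat\mu$ maximizing $\prod_ip_i$. Hats denote quantities computed under $\hat\mu$. By strict concavity the vector $(\hat p_i)$ is unique. Our results hold for every choice of $\hat\mu$.

Give observation $i$ the *weight* $q_i=1/(n\hat p_i)$. For $j<k$, let $v_j(t)$ be the largest total weight of a chain with times in $[0,t]$ and levels at most $j$. Define
$$D_l=v_l-v_{l-1}\ge0,\qquad \Gamma=\sum_l\hat S_lD_l\ge0,\qquad w(t)=1-v_{k-1}(t-).$$

**Theorem 2.1** *Let $F_k$ and $G$ be continuous. Almost surely, for all $t$ up to the last observed death,*
$$\hat S(t)=\prod_{i:\ \tilde T_i\le t,\ \Delta_i=1}\left(1-\frac1{nY(\tilde T_i)-n\Gamma(\tilde T_i-)}\right),\tag{1}$$
*and $\hat S\le S_{KM}$ on $[0,\infty)$. If $S(t)\bar G(t)>0$ and $\sqrt n(\hat S(t)-S(t))$ has a limit law with mean zero, then $S_{KM}(t)-\hat S(t)=o_P(n^{-1/2})$.*

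Thus the NPMLE cannot have a centered normal limit with smaller variance than that of $S_{KM}$, whether or not the tangent space is saturated.

**Theorem 2.2** *Let $F_k$ and $G$ be continuous, and let $P(\tau<T_k\le C)>0$. Suppose that for some $K$ and every $l$ we have $dF_k\le K\,dF_l$ on $\{t\le\tau:S_l(t)>0\}$. Then there are numbers $\epsilon_n\to0$ such that w.h.p.*
$$0\le S_{KM}-\hat S\le\epsilon_nn^{-1/2}\quad\text{on }[0,\tau].$$
*In particular, for $t\le\tau$, $\hat S(t)$ is asymptotically linear with the Kaplan–Meier influence curve, and it is efficient wherever $S_{KM}(t)$ is.*

The domination condition holds in the setting of van der Laan and Jewell when the densities are bounded away from zero and infinity on their supports. It also holds when the waiting times between events are independent exponentials.

#### 2.1.1 A heuristic account of the difference.

Take $k=2$ and three observations, in this order: censored with tumor, dead, censored without tumor. The maximal chains are the first two observations and the third alone. They receive masses $2/3$ and $1/3$. After the death, $\hat S=1/3$ while $S_{KM}=1/2$.

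As van der Laan and Jewell explain for their current status model, the likelihood factors into a part involving $S$ and a part involving $R=S_1/S$. The parts are linked only by the requirement that $RS$ be nonincreasing. Raising the hazard of death relaxes this requirement and lets $R$ follow the noise in the markers. Such overfitting is worth order $n^{1/3}$ in log likelihood, while the curvature in $S$ is of order $n$. This suggests a downward shift of order $n^{-2/3}$. The proofs do not use this heuristic.

### 2.2 Proof of theorem 2.1.

Let $q(\gamma)$ be the total weight of the observations explained by $\gamma$. Differentiating the log likelihood toward a point mass gives $q(\gamma)\le1$. Since $\int q\,d\hat\mu=\sum_i\hat p_iq_i=1$, equality holds on the support of $\hat\mu$. For $j<k$ put $dA_j=d\mathbb P_j/\hat\pi_j$, the measure of the weights at level $j$.

**Lemma 2.1**

*(a) $dv_j\ge dA_j$, with equality at all times at which $\hat\pi_j>0$.*

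*(b) $D_l(t-)=0$ at every finite atom $t$ of $\hat F_l$. Also $\hat S_l(t-)D_l(t-)=0$ if no observation in $[t,\infty)$ has level below $l$.*

*(c) $w\,d\hat F_k=d\mathbb P_k$ on $[0,\infty)$.*

*(d) For all $t$,*
$$Y(t+)=\sum_{j<k}\hat\pi_j(t)\{1-v_j(t)\}=\hat S(t)\{1-v_{k-1}(t)\}+\Gamma(t).\tag2$$

**Proof.** Let $\gamma$ be a support path and $j<k$. Suppose its observations before $t$ have levels at most $j$, and its other observations have levels at least $j$. Then its weight before $t$ is exactly $v_j(t-)$. Otherwise, replacing that part by an optimal chain would give a chain of weight above one. The same holds for the weight up to and including $t$, with $v_j(t)$ in place of $v_j(t-)$.

The inequality in (a) follows by appending an observation to a chain. For equality, apply both statements to a support path with $\gamma(t)=j$.

For (b), take a support path with $t_l=t$, or in the second case with $t_l\ge t$. The first statement applies with both $j=l-1$ and $j=l$.

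For (c), a support path with $t_k=t$ has weight $1-w(t)$ before $t$. So $w(t)=q_i$ if $t$ is the time of death $i$, and $w(t)=0$ otherwise.

For (d), $Y(t+)=\sum_{\tilde T_i>t}\hat p_iq_i$ is the $\hat\mu$-average of the weight collected after $t$. That weight is $1-v_j(t)$ if $\gamma(t)=j<k$, and zero if $\gamma(t)=k$. Summation by parts gives the second equality. □

The function $w$ is nonincreasing, and it is positive at deaths. By (c), the only atoms of $\hat F_k$ up to the last death are therefore the deaths. At a death $t=\tilde T_i$, (c) and the left limit of (2) give the hazard
$$\frac{\hat p_i}{\hat S(t-)}=\frac1{nw(t)\hat S(t-)}=\frac1{nY(t)-n\Gamma(t-)}.$$
This proves (1). Since $\Gamma\ge0$ and $S_{KM}$ is constant after the last death, $\hat S\le S_{KM}$ everywhere.

For the last assertion, take any joint subsequential limit of $\sqrt n(\hat S(t)-S(t))$ and $\sqrt n(S_{KM}(t)-S(t))$. Its coordinates are ordered and both have mean zero, so they are equal. □

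Summing the jumps of $\hat S/S_{KM}$ gives a formula that we use twice below. For $t$ before the last death,
$$1-\frac{\hat S(t)}{S_{KM}(t)}=\int_0^t\frac{\Gamma(s-)}{Y(s)w(s)S_{KM}(s)}\,d\mathbb P_k(s).\tag3$$

### 2.3 Proof of theorem 2.2.

We bound the integrals of the $D_l$ by an empirical process and then apply (3).

**A basic inequality.** To treat deaths like the other levels, set $\pi_k=\bar G$, $\hat\pi_k=w$, $\nu_k=F_k$, and $\nu_j=G$ for $j<k$. Then $dP_j=\pi_j\,d\nu_j$ for all $j\le k$. Put $h_j=\hat S_j-S_j$. Where $\pi_j>0$, put
$$x_j=\frac{\hat\pi_j}{\pi_j},\qquad\phi_j=\frac{2(x_j-1)}{x_j+1},$$
and define
$$U_j(J)=\int_J\phi_j\,d(\mathbb P_j-P_j)-\frac18\int_J\phi_j^2\,dP_j .$$
We claim that
$$\sum_l\int_0^tD_l(s-)\,dF_l+\frac14\sum_{j\le k}\int_{[0,t]\cap\{\pi_j>0\}}(\hat\pi_j-\pi_j)^2d\nu_j\le\sum_{j\le k}U_j([0,t])+\beta(t),\tag4$$
where
$$\beta=\sum_{j<k}(\hat\pi_j-\pi_j)(G-v_j)=h_k(G-v_{k-1})+\sum_lh_lD_l.\tag5$$

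In the next three displays the integrals are over $[0,t]$. Integration by parts gives
$$\sum_{j<k}\int\pi_j\,dv_j=\sum_{j<k}\pi_j(t)v_j(t)+\int v_{k-1}(s-)\,dF_k-\sum_l\int D_l(s-)\,dF_l .$$
By lemma 2.1(a), it follows that
$$\sum_{j<k}\int x_j^{-1}d\mathbb P_j+\int x_k\,dP_k+\sum_l\int D_l(s-)\,dF_l\le1-\sum_{j<k}\pi_j(t)\{1-v_j(t)\}.$$
By lemma 2.1(c),
$$\sum_{j<k}\int x_j\,dP_j+\int x_k^{-1}d\mathbb P_k\le\int\hat S\,dG+\int\bar G\,d\hat F_k=1-\hat S(t)\bar G(t).$$
Add these two inequalities. Subtract $\sum_j\mathbb P_j[0,t]=1-Y(t+)$ and $\sum_jP_j[0,t]=1-S(t)\bar G(t)$. By (2), the right side becomes $\beta(t)$. Now use
$$x^{-1}-1\ge-\phi,\qquad x-1=\phi+\frac{(x-1)^2}{x+1}.$$
The last fraction is at least $\phi^2/4$, and its product with $\pi_j$ is at least $(\hat\pi_j-\pi_j)^2/2$. Applying each bound to half of it proves (4).

**Bounding the empirical term.**

**Lemma 2.2** *Fix $j$, an interval $J$ and numbers $u,V>0$. Let $\chi=\int_{J\cap\{\pi_j>u\}}d\nu_j/\pi_j$. There is a universal $K$ such that, outside an event of probability $Kn^{-3}$, the bound $\|\hat\pi_j\|_J\le V$ implies*
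$$U_j(J)\le K\left\{(V^2\chi)^{1/3}n^{-2/3}+P_j(J\cap\{\pi_j\le u\})+\frac{\log n}n\right\}.$$

**Proof.** Since $|\phi_j|\le2$, Bernstein's inequality handles the set $\{\pi_j\le u\}$. On the rest of $J$, consider all functions $\phi=2(p-\pi_j)/(p+\pi_j)$ with $p\ge0$ and $\|p\|_J\le V$. The map $p\mapsto\phi$ is increasing, with derivative at most $4/\pi_j$.

Monotone functions with values in $[0,1]$ have bracketing entropy at most $K/\epsilon$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, theorem 2.7.5). Apply this to the normalization of $d\nu_j/\pi_j$. Our class then has bracketing entropy at most $d/\epsilon$ in $L_2(P_j)$, where $d=KV\sqrt\chi$.

For the subclass with $\int\phi^2dP_j\le r^2$, the entropy integral is at most $i(r)=r+2\sqrt{dr}$. Lemma 3.4.2 of the same book gives
$$E\sup\Big|\int\phi\,d(\mathbb P_j-P_j)\Big|\le K\Big\{\frac{i(r)}{\sqrt n}+\frac{i(r)^2}{nr^2}\Big\}.$$
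Let $r_0^2=K_0\{(d/n)^{2/3}+(\log n)/n\}$. For large $K_0$ and $r\ge r_0$, the right side is an arbitrarily small multiple of $r^2$. By Talagrand's (1996) inequality, the supremum then exceeds $r^2/32$ with probability at most $Ke^{-cnr^2}$. A union bound over $r=2^mr_0$, $m\ge0$, gives
$$\int\phi\,d(\mathbb P_j-P_j)\le r_0^2+\frac18\int\phi^2dP_j$$
on the whole class. □

**Conclusion.** Take $J=[0,\infty)$, $V=3$ and $u=n^{-1/2}$. By dominated convergence, $u\chi\to0$ and $P_j(\pi_j\le u)/u\to0$. Also $\beta(t)\le Y(t+)+S(t)\bar G(t)$, which tends to zero as $t\to\infty$. So (4) gives, w.h.p.,
$$\sum_l\int D_l(s-)\,dF_l+\sum_{j\le k}\int_{\{\pi_j>0\}}(\hat\pi_j-\pi_j)^2d\nu_j=o(n^{-1/2}),\tag6$$
with a deterministic bound on the right.

Choose $c$ so that $\{s>\tau:\bar G(s)>2c\}$ has positive $F_k$-mass. Since $w$ is nonincreasing, the term $j=k$ of (6) forces $w(\tau)\ge c$. W.h.p. there is also a death after $\tau$, and $Y$ and $S_{KM}$ are bounded away from zero on $[0,\tau]$.

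Next divide $[0,\infty)$ into $\lceil n^{3/4}\rceil$ intervals of equal $P_k$-mass. W.h.p. each has $\mathbb P_k$-mass within a factor $1\pm n^{-1/10}$ of its mean. Replacing a function by its $P_k$-average on each interval shows that, simultaneously for all $\eta\ge0$,
$$\Big|\int\eta\,d(\mathbb P_k-P_k)\Big|\le n^{-1/10}\int\eta\,dP_k+Kn^{-3/4}\|\eta\|_{[0,\infty)}.\tag7$$

Take $\eta(s)=\sum_lD_l(s-)I(s\le\tau,\ S_l(s)>0)$. Its norm is bounded, because the $v_j$ are monotone with values in $[0,1]$. By lemma 2.1(b), $\Gamma(s-)\le\eta(s)$ on $[0,\tau]$. The domination condition and (6) give $\int\eta\,dP_k=o(n^{-1/2})$. The theorem now follows from (3) and (7). □

## 3 The second-order difference between the two estimators.

The limit involves a Gaussian isotonic problem, which we describe first.

### 3.1 A Gaussian isotonic problem.

Let $Q$ be a positive definite matrix of order $k-1$, let $f\in(0,\infty)^{k-1}$, and let $X$ be Brownian motion with covariance $Q$. Let $\mathcal H_L(f)$ consist of the functions $z:[0,L]\to\mathbb R^{k-1}$ with $z(0)=z(L)=0$ for which every $z_l(s)-f_ls$ is nonincreasing. Put
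$$\mathcal J(z)=-\int_0^LX\cdot dz-\frac12\int_0^Lz\cdot Qz\,ds,\qquad M_L(Q,f)=\max_{z\in\mathcal H_L(f)}\mathcal J(z).\tag8$$
The maximum exists by Helly's theorem.

Let $Z$ be the location of the maximum of $W(s)-s^2$, where $W$ is two-sided standard Brownian motion. Its law is Chernoff's distribution, and $EZ^2\approx0.2636$ (Groeneboom and Wellner, 2001).

**Lemma 3.1** *The limit $\Psi(Q,f)=\lim_{L\to\infty}EM_L(Q,f)/L$ exists in $(0,\infty)$, locally uniformly in $(Q,f)$. It is nondecreasing, concave and differentiable in $f$. Its gradient $\nabla\Psi$ in $f$ is continuous in $(Q,f)$ and satisfies $f\cdot\nabla\Psi=\frac23\Psi$. For $k=2$,*
$$\Psi(Q,f)=6\,EZ^2\,(Qf^2/4)^{1/3}.$$

### 3.2 The limit theorem.

We assume that there is $\tau'$ with $P(\tau'<T_k\le C)>0$ such that, on $[0,\tau']$,
$$\begin{aligned}&F_1,\dots,F_k,G\text{ vanish at }0\text{ and have Lipschitz densities }f_1,\dots,f_k,g,\\&g>0,\qquad f_l>0,\qquad F_l(t)-F_{l+1}(t)\ge ct\qquad(l=1,\dots,k-1).\end{aligned}\tag9$$
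This is a quantitative local form of condition (10) of van der Laan and Jewell. For $k=2$ it holds if $T_1$, $T_2-T_1$ and $C$ are independent exponentials. For $k\ge3$ it requires $f_{k-1}(0)>0$, which excludes independent exponential waiting times.

For $0<t<\tau'$, define the matrix $Q(t)$ by
$$z\cdot Q(t)z=g(t)\sum_{j=0}^{k-1}\frac{(z_{j+1}-z_j)^2}{\pi_j(t)},\qquad z_0=z_k=0.$$
Let $f=(f_1,\dots,f_{k-1})$, and put
$$e_l=\frac{S_lf_k}{S^2\bar G},\qquad B(t)=\int_0^te(u)\cdot\nabla\Psi(Q(u),f(u))\,du .$$

**Theorem 3.1** *Let $F_k$ and $G$ be continuous, assume (9), and let $\tau<\tau'$.*

*(i) On $[0,\tau]$ the function $B$ is finite, and $B(t)>0$ whenever $F_k(t)>0$. For every $\epsilon>0$, w.h.p.*
$$\sup_{t\le\tau}\left|n^{2/3}\{S_{KM}(t)-\hat S(t)\}-S(t)B(t)\right|\le\epsilon.$$
*In particular, the supremum tends to zero almost surely. For $k=2$,*
$$B(t)=2\,EZ^2\int_0^t\left\{\frac{2gS}{f_1S_1(S-S_1)}\right\}^{1/3}\frac{S_1f_2}{S^2\bar G}\,du .$$

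*(ii) For $l<k$ and $0<t<\tau'$, we have $\hat F_l(t)-F_l(t)=O_P(n^{-1/3})$. On each compact subinterval of $(0,\tau')$, w.h.p. $|\hat F_l-F_l|\le K(\log n/n)^{1/3}$.*

**Corollary 3.1** *Under the same conditions, fix $t\le\tau$ with $F_k(t)>0$. Let $\sigma^2=S(t)^2\int_0^tf_k/(S^2\bar G)\,du$ and $\theta=S(t)B(t)/\sigma>0$. With $\Phi$ the standard normal distribution function,*
$$P\{\sqrt n(\hat S(t)-S(t))\le\sigma x\}=\Phi(x)+\theta\Phi'(x)n^{-1/6}+o(n^{-1/6}),$$
$$P\{|S_{KM}(t)-S(t)|<|\hat S(t)-S(t)|\}=\frac12+\frac{\theta}{2\sqrt{2\pi}}\,n^{-1/6}+o(n^{-1/6}).$$

**Proof.** The distribution function of $\sqrt n(S_{KM}(t)-S(t))/\sigma$ is uniformly within $O(n^{-1/2})$ of $\Phi$ (Chang and Rao, 1989). W.h.p. $\sqrt n(S_{KM}(t)-\hat S(t))/\sigma$ lies between $(\theta-\epsilon)n^{-1/6}$ and $(\theta+\epsilon)n^{-1/6}$. This gives the first formula. When $\hat S<S_{KM}$, the second event is $S_{KM}-S<(S_{KM}-\hat S)/2$, which gives the second formula. □

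So for all large $n$, the estimator that discards the marker is more likely than not to be the closer one. We make no claim about second-order variances or mean squared errors.

### 3.3 Proof of lemma 3.1.

**Existence of the limit.** Let $L$ be an integer and $\omega_i=\sup_{[i-1,i]}|X-X(i-1)|$. For $z\in\mathcal H_L(f)$, the variation on $[i-1,i]$ is at most $K(1+|z(i-1)|+|z(i)|)$. Also $|z(i)|\le K(1+\int_{i-1}^{i+1}|z|)$ for $0<i<L$. Integration by parts on each unit interval bounds the first term of $\mathcal J(z)$ by
$$K\sum_i\omega_i(1+|z(i-1)|+|z(i)|).$$
Absorbing the factors $|z(i)|$ into the quadratic term gives
$$0\le M_L\le K\sum_{i=1}^L(1+\omega_i^2),\tag{10}$$
with $K$ locally uniform in $(Q,f)$. By Jensen's inequality, $E\exp(cM_L/L)\le K$.

Feasible functions can be concatenated, so $EM_L$ is superadditive in $L$. Hence $EM_L/L$ converges to its supremum, which is finite by (10). It is positive because small multiples, of either sign, of a smooth function vanishing at both ends are feasible.

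**Regularity.** Monotonicity and concavity in $f$ follow from (8). The substitution $z(s)=\lambda^{1/3}\tilde z(\lambda^{2/3}s)$ and Brownian scaling give $\Psi(Q,\lambda f)=\lambda^{2/3}\Psi(Q,f)$.

For an invertible matrix $R$ and a standard Brownian motion $W$ in $\mathbb R^{k-1}$, put
$$\psi_L(R)=\frac1LE\max_{z\in\mathcal H_L(1,\dots,1)}\Big\{-\int W\cdot R\,dz-\frac12\int|Rz|^2\Big\}.$$
Then $EM_L(Q,f)/L=\psi_L(Q^{1/2}\operatorname{diag}f)$.

If $z^*$ is a maximizer, then $\lambda z^*$ is feasible for $0\le\lambda\le1$. The maximum is therefore at least $\frac12\int|Rz^*|^2$, and so $E\int|z^*|^2\le KL$. Using $z^*$ as a competitor at $R\pm R'$ gives
$$\psi_L(R+R')+\psi_L(R-R')-2\psi_L(R)\ge-K|R'|^2 .$$
Thus, locally, the functions $\psi_L(R)+K|R|^2$ are convex and uniformly bounded. They converge locally uniformly, and their limit is convex.

A concave function that becomes convex on adding a quadratic is differentiable. So $\Psi$ is differentiable in $f$. Gradients of differentiable concave functions converge whenever the functions converge to a differentiable limit, so $\nabla\Psi$ is jointly continuous. Euler's identity gives $f\cdot\nabla\Psi=\frac23\Psi$.

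**Approximate optimality conditions.** The following deterministic lemma is also the main tool in section 3.4.

**Lemma 3.2** *Let $h,D:[0,L]\to\mathbb R^{k-1}$ be such that each coordinate of $m(s)=fs-h(s)$ is nondecreasing and*
$$D(s)=D(0)+\int_0^sQh-X(s)\ge0,\qquad|h|\le\rho,\quad|D|\le\rho^2,\quad\int D\cdot dm\le\rho^3 .$$
*Then, for every positive vector $f'$,*
$$M_L(Q,f')\le\frac12\int h\cdot Qh+f'\cdot\int D,$$
$$M_L(Q,f)\ge\frac12\int h\cdot Qh+f\cdot\int D-K\rho^3,$$
*where $K$ depends only on $(Q,f)$ and is locally bounded.*

**Proof.** If $z$ vanishes at both ends, integration by parts gives
$$\mathcal J(z)=\frac12\int h\cdot Qh-\frac12\int(z-h)\cdot Q(z-h)+\int D\cdot dz .$$
Since $D\ge0$ and $dz\le f'ds$ on $\mathcal H_L(f')$, the first bound follows.

For the second, truncate $h_l(s)$ to the interval $[-f_l(L-s),f_ls]$ and set the two end values to zero. The result $z$ belongs to $\mathcal H_L(f)$. It equals $h$ except within $K\rho$ of the ends, where its size and variation are at most $K\rho$. The end pieces therefore cost at most $K\rho^3$. In between, $dz=f\,ds-dm$. □

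**The constant for $k=2$.** Take $Q=1$, $f=2$ and $X=W$. Let $\tilde W$ be the least concave majorant of $W(s)-s^2$ on the line, and put
$$h(s)=\tilde W'(s+)+2s,\qquad D(s)=\tilde W(s)-W(s)+s^2 .$$
These satisfy the equation of lemma 3.2, and $D\,dm=0$. The pair $(h,D)$ is stationary, and $h(0)$ has the law of $2Z$ (Groeneboom, 1989).

We have $\sup_{[0,1]}|h|\le|h(0)|+|h(1)|+2$ and $D(0)\le\max_s\{W(s)-s^2\}$. So the suprema of $|h|$ and $D$ on $[0,1]$ have all moments. By stationarity, $\rho=\sup_{[0,L]}(|h|\vee D^{1/2})$ satisfies $E\rho^3=o(L)$. Taking expectations in lemma 3.2 gives
$$\Psi(1,f')\le2EZ^2+f'\,ED(0),$$
with equality at $f'=2$. Hence $ED(0)=\nabla\Psi(1,2)=\Psi(1,2)/3$, and so $\Psi(1,2)=6EZ^2$. Since $\Psi(Q,f)=\Psi(1,Q^{1/2}f)$, homogeneity completes the proof. □

Related identities for $EZ^2$ appear in Groeneboom (2011).

### 3.4 Proof of theorem 3.1.

We first prove (ii). We then show that on short blocks the rescaled vectors $h=(h_l)$ and $D=(D_l)$ nearly satisfy the conditions of lemma 3.2. This identifies the integrals of the $D_l$, which we insert in (3). Bounds on random quantities hold w.h.p. unless stated otherwise.

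**Preliminary bounds.** By (6), $\int_0^{\tau'}h_l^2\le Kn^{-1/2}$. Moreover, $h_l(t)-Kt$ is nonincreasing and $h_l(t)\le Kt$. Fix $\tau''<\tau'$. If $|h_l(t)|=x$ at some $t\le\tau''$, then $|h_l|\ge x/2$ on an adjacent interval of length $cx$ in $[0,\tau']$. This gives the first bound in
$$\sup_{[0,\tau'']}|h_l|\le Kn^{-1/6},\qquad\sup_{[0,\tau']}|h_k|\le K\sqrt{\log n/n}.\tag{11}$$
The second follows from theorem 2.2 and the inequality
$$P\{\sqrt n\,\sup|\bar G(S_{KM}-S)|>x\}\le2.5\,e^{-2x^2+Kx}$$
of Bitouzé, Laurent and Massart (1999).

By Bernstein's inequality on a grid, for all $r\ge n^{-1/3}$ and all intervals $J\subset[0,\tau']$ of length at most $r$,
$$|(\mathbb P_j-P_j)(J)|\le K\sqrt{r\log n/n}.\tag{12}$$
On compact subintervals of $(0,\tau')$, (11) shows that $\hat\pi_j\ge c$ for $j<k$. There lemma 2.1(a) gives
$$dD_l=dA_l-dA_{l-1}.\tag{13}$$

**The cube-root rate.** We use a maximum principle across the levels. Let $t_0$ range over a compact interval in $(0,\tau')$, and let $I\subset(0,\tau')$ be a compact interval containing that range in its interior. Put
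$$\alpha_0=0,\qquad\alpha_{j+1}=\alpha_j+(k-j)\pi_j(t_0)\quad(j<k).$$
Fix $\kappa>0$ so small that $\kappa\alpha_l<f_l$ on $I$, for all such $t_0$. Let $\lambda$ be the least number such that
$$|h_l(t)|\le\alpha_l(\lambda+\kappa|t-t_0|)\quad\text{for all }t\in I\text{ and all }l.$$
Suppose that $\lambda\ge n^{-1/3}$. By (11), the same bound then holds for the indices $0$ and $k$. Also by (11), contact with the bound can occur only within $Kn^{-1/6}$ of $t_0$.

Between atoms of $\hat F_l$, the function $h_l$ increases at rate $f_l>\kappa\alpha_l$. So there are an index $l$ and an atom $t_1$ of $\hat F_l$ such that, with $H=\lambda+\kappa|t_1-t_0|$,
$$h_l(t_1-)=\alpha_lH\qquad\text{or}\qquad h_l(t_1)=-\alpha_lH .$$
In both cases $H\le Kn^{-1/6}$.

In the first case take $J=[t_1-\epsilon H,t_1)$, with $\epsilon$ small and fixed. On $J$, monotonicity of $\hat S_l$ gives $h_l\ge(\alpha_l-K\epsilon)H$, while $h_{l\pm1}\le(\alpha_{l\pm1}+K\epsilon)H$. Hence, for large $n$, on $J$,
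$$\hat\pi_l\le\pi_l(t_1)\{1+(k-l+K\epsilon)H\},$$
$$\hat\pi_{l-1}\ge\pi_{l-1}(t_1)\{1+(k-l+1-K\epsilon)H\}.$$
Also $P_j(J)=\pi_j(t_1)g(t_1)\epsilon H\{1+O(\epsilon H)\}$ for $j<k$. Therefore
$$A_l(J)-A_{l-1}(J)\ge g(t_1)\epsilon H^2(1-K\epsilon)-K\max_{j<k}|(\mathbb P_j-P_j)(J)| .$$
The left side is at most zero, by (13) and $D_l(t_1-)=0$.

In the second case take $J=[t_1,t_1+\epsilon H)$. The same calculation gives the same lower bound for $A_{l-1}(J)-A_l(J)$, which is again at most zero. In both cases we have found $H\ge\lambda$ and an interval $J$ with
$$J\subset[t_0-KH,t_0+KH],\qquad\max_{j<k}|(\mathbb P_j-P_j)(J)|\ge cH^2 .\tag{14}$$

Together with (12), this gives $\lambda\le Kb$, where $b=(\log n/n)^{1/3}$. That is the uniform bound in (ii).

For fixed $t_0$, the expected supremum of $|(\mathbb P_j-P_j)(J)|$ over subintervals of $[t_0-r,t_0+r]\cap I$ is at most $K\sqrt{r/n}$. Apply Markov's inequality on dyadic ranges of $H$. The probability that (14) holds for some $H\ge xn^{-1/3}$ is then at most $Kx^{-3/2}$. This completes the proof of (ii).

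**Linearization.** Let $L=\lceil\log^2n\rceil$ and $\ell=Ln^{-1/3}$. Consider a block $[t_0,t_0+\ell]$ inside a fixed compact subinterval of $(0,\tau')$. For $j<k$,
$$dA_j=\Big\{g-\frac{g\,(h_{j+1}-h_j)}{\pi_j}+O(b^2)\Big\}dt+\frac{d(\mathbb P_j-P_j)}{\hat\pi_j}.$$
Each $\hat S_j$ varies by at most $K\ell$ on the block, so $1/\hat\pi_j-1/\pi_j(t_0)$ has norm at most $K\ell$ there. By (12) and integration by parts, replacing $\hat\pi_j$ by $\pi_j(t_0)$ in the last term changes its integral by $O(\ell\sqrt{\ell\log n/n})$. Freezing $g/\pi_j$ at $t_0$ costs $O(\ell^2b)$, and dropping $h_k$ costs $O(\ell\sqrt{\log n/n})$. Thus (13) gives, uniformly over blocks,
$$D(t)=D(t_0)+\int_{t_0}^tQ(t_0)h-\xi(t)+O(n^{-4/5}),\tag{15}$$
where
$$\xi_l(t)=\frac{(\mathbb P_{l-1}-P_{l-1})(t_0,t]}{\pi_{l-1}(t_0)}-\frac{(\mathbb P_l-P_l)(t_0,t]}{\pi_l(t_0)} .$$

By (ii) and $f_l\ge c$, every interval of length $Kb$ in our range contains an atom of $\hat F_l$. At that atom the left limit of $D_l$ vanishes. So (12) and (15) imply
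$$D_l\le Kb^2\quad\text{on compact subintervals of }(0,\tau').\tag{16}$$

**The limit away from the origin.** Fix $0<a<t\le\tau$. We show that for every $\epsilon>0$, w.h.p.,
$$\Big|n^{2/3}\int_a^te\cdot D\,du-\int_a^te\cdot\nabla\Psi(Q,f)\,du\Big|\le\epsilon.\tag{17}$$
Divide $[a,t]$ into blocks of length $\ell$. By (16), we may ignore the final incomplete block and freeze $e$ on each block.

Placing the measures $P_0,\dots,P_k$ end to end transforms the data into a uniform sample. By Komlós, Major and Tusnády (1975), on an enlarged space its centered empirical distribution function is w.h.p. within $K\log n/n$ of $n^{-1/2}$ times a Brownian bridge.

Write the bridge as a Brownian motion minus a linear term. On a block, the linear term and the freezing of $\pi_jg$ each cost $O(n^{-4/5})$. Hence
$$n^{2/3}\xi(t_0+sn^{-1/3})=X(s)+O(n^{-2/15}),\qquad0\le s\le L,$$
where $X$ is Brownian motion with covariance $Q(t_0)$. The processes $X$ of different blocks are independent.

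On one block, write $Q,f,e$ for the values at $t_0$, and define
$$h_l^*(s)=f_ls+n^{1/3}\{\hat S_l(t_0+sn^{-1/3})-S_l(t_0)\},$$
$$D^*(s)=n^{2/3}D(t_0)+n^{-1/10}(1,\dots,1)+\int_0^sQh^*-X(s).$$
Then $h^*(s)=n^{1/3}h(t_0+sn^{-1/3})+O(L^2n^{-1/3})$. By (15), for large $n$,
$$0\le D_l^*(s)-n^{2/3}D_l(t_0+sn^{-1/3})\le2n^{-1/10}.$$

The function $m_l(s)=f_ls-h_l^*(s)$ is nondecreasing, with total increase $O(L)$. It increases only at the rescaled atoms of $\hat F_l$. There $D_l^*\le2n^{-1/10}$, by lemma 2.1(b) and the continuity of $D^*$. So lemma 3.2 applies to $(h^*,D^*)$ with $\rho=K(\log n)^{1/3}$. For small fixed $\delta>0$ it gives
$$M_L(Q,f+\delta e)-M_L(Q,f)-K\log n\le\delta\,e\cdot\int_0^LD^*\le M_L(Q,f)-M_L(Q,f-\delta e)+K\log n .$$

Multiply by $n^{-1/3}=\ell/L$ and sum over the blocks. The middle term becomes $\delta n^{2/3}\int_a^te\cdot D\,du+o(1)$. The error terms add up to $O(\log n/L)=o(1)$.

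The variables $M_L/L$ are independent across blocks, and by (10) they have a uniformly bounded exponential moment. By Bernstein's inequality and lemma 3.1, for $\delta'\in\{0,\pm\delta\}$, the sum of the terms $\ell M_L(Q,f+\delta'e)/L$ is w.h.p. within any fixed distance of
$$\int_a^t\Psi(Q,f+\delta'e)\,du .$$
Dividing by $\delta$ and taking $\delta$ small proves (17).

**The contribution near the origin.** We apply (4) at $t=a$. By (2), (11) and (16), $|v_{k-1}(a)-G(a)|=O(\sqrt{\log n/n})$. Hence (5) and (ii) give $\beta(a)=O(\log n/n)$.

In the rest of this step, $K$ does not depend on $a$. For $j=0$ and $j=k$, the function $\pi_j$ is bounded below on $[0,a]$. Lemma 2.2, with $V=3$ and $\chi\le Ka$, gives
$$U_j([0,a])\le K(a^{1/3}n^{-2/3}+\log n/n).$$

For $0<j<k$, split $[0,a]$ into $O(\log n)$ dyadic intervals $(s,2s]$ and an initial interval of length at most $n^{-1/2}$. The initial interval has $P_j$-mass $O(1/n)$, so it contributes $O(\log n/n)$ by lemma 2.2 with $u=1$. On $(s,2s]$, take $u<cs$. Then (9) gives $\chi\le K$, and (11) gives
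$$\|\hat\pi_j\|_{(s,2s]}\le3\hat F_j(2s)\le K(s+n^{-1/6}).$$
Summing the bounds of lemma 2.2 yields $U_j([0,a])\le\{Ka^{2/3}+o(1)\}n^{-2/3}$. Since $f_l\ge c$, we conclude that for each fixed $a$, w.h.p.,
$$n^{2/3}\sum_l\int_0^aD_l\,du\le Ka^{1/3}.\tag{18}$$

Compare (18) with (17) on $[a',a]$, and let $a'\downarrow0$. This gives $B(a)\le Ka^{1/3}$, so $B$ is finite and continuous. By lemma 3.1, $\nabla\Psi$ is nonnegative and nonzero. Hence $B(t)>0$ if $F_k(t)>0$.

**Conclusion.** We return to (3). Its denominator is bounded below on $[0,\tau]$. By (7) and (18), the integral over $[0,a]$ is at most $Ka^{1/3}n^{-2/3}$ for large $n$.

On $[a,\tau]$ we have, uniformly, $\hat S_l\to S_l$, $Y\to S\bar G$ and $S_{KM}\to S$. By (2) and (16), also $w\to\bar G$. Applying (7), we find that the integral over $(a,t]$ equals
$$\{1+o(1)\}\int_a^t\frac{\sum_lS_l(s)D_l(s-)}{S(s)^2\bar G(s)^2}\,d\mathbb P_k(s)=\{1+o(1)\}\int_a^te\cdot D\,du+O(n^{-3/4}).$$
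Use (17) and take $a$ small. For each $t\le\tau$, it follows that $n^{2/3}\{1-\hat S(t)/S_{KM}(t)\}$ is w.h.p. within any fixed distance of $B(t)$.

Both functions are nondecreasing and $B$ is continuous, so a finite grid gives uniformity in $t$. Multiplying by $S_{KM}$ proves the bound in (i). Almost sure convergence follows from the Borel–Cantelli lemma.

Finally, for $k=2$ we have $Q=gS/\{S_1(S-S_1)\}$, and lemma 3.1 gives $\nabla\Psi=2EZ^2(2Q/f_1)^{1/3}$. This yields the stated formula for $B$. □
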